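\documentclass{amsart}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem_no}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand*{\N}{\mathbb{N}}
\newcommand*{\Z}{\mathbb{Z}}
\newcommand*{\R}{\mathbb{R}}
\newcommand*{\A}{\mathcal{A}}
\newcommand*{\T}{\mathcal{T}}
\newcommand*{\M}{\mathcal{M}}
\newcommand*{\HH}{\mathcal{H}}
\newcommand*{\Light}{\mathsf{Light}}
\newcommand*{\Hom}{\operatorname{Hom}}
\newcommand*{\iHom}{\underline{\operatorname{Hom}}}
\newcommand*{\Ext}{\operatorname{Ext}}
\newcommand*{\Mod}{\operatorname{Mod}}
\newcommand*{\fr}[1]{\Z\langle #1\rangle}
\newcommand*{\sol}{\blacksquare}
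\setlist[enumerate]{label=\alph*\textup{)}}

\title{A variant of light condensed mathematics with internally projective generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Condensed abelian groups have enough compact projective objects, but these are not stable under tensor product. Light condensed abelian groups do not have enough projectives. We show that both defects disappear when the coherent topology on metrizable profinite sets is replaced by a coarser one, whose covers admit sections along a finite stratification. Among finitary subcanonical topologies on this category, it is the only one for which products of abelian sheaves are exact and the free abelian sheaves on its objects are represented by topological spaces. Its abelian sheaves have a compact, projective and internally projective generator. The integral cohomology of compact metrizable spaces, the $\Ext$ groups of second countable locally compact abelian groups, and light solid abelian groups are unchanged. We also prove the analogue for this topology of the Clausen--Scholze theorem on liquid vector spaces. The price is that not every surjection is a cover.
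\end{abstract}

\maketitle

\section{Introduction}

Condensed mathematics \cite{condensed, analytic, complex} replaces topological abelian groups by sheaves, in order to make homological algebra available for them. It works because sheaves for the coherent topology on compact Hausdorff spaces are the same as product-preserving presheaves on Stonean spaces, so that exactness can be tested objectwise. Stonean spaces, however, are not closed under products. As a result, tensor products of compact projective condensed abelian groups need not be projective \cite[Appendix to Lecture~III]{complex}, and the internal $\Hom$ out of a projective need not be exact. The later \emph{light} theory uses only metrizable profinite sets \cite{solidnotes}. There the free abelian group on a convergent sequence is internally projective, but there are no longer enough projectives.

Asgeirsson, Brasca, Kuhn, Nuccio and Topaz \cite{source} isolated the categorical mechanism behind these foundations. They showed that the coherent topology on a preregular and finitary extensive category is generated by the extensive and the regular topologies, and that the regular sheaf condition is empty when all objects are projective. Their decomposition suggests changing the topology instead of the test spaces. How much of the regular topology does condensed mathematics need, and how much of it is compatible with objectwise exactness?

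The purpose of this paper is to show that, for metrizable profinite sets, two precise forms of these questions have the same answer. This singles out one topology, for which \emph{every} test space generates an internally projective abelian sheaf. We then show that the solid and liquid theories exist for it.

The paper is organized as follows. In~\S\ref{sec:prelim} we fix notation. In~\S\ref{sec:topology} we define the stratified topology. In~\S\ref{sec:sheaves} we characterize its sheaves (Proposition~\ref{prop:excision}), prove that colimits of abelian sheaves are objectwise (Proposition~\ref{prop:objectwise}), and show that it contains every finitary subcanonical topology with exact products (Proposition~\ref{prop:finest}). In~\S\ref{sec:fillings} we prove an almost linear filling inequality, continuous in parameters, for the Breen--Deligne resolution (Proposition~\ref{prop:filling}). It is used in~\S\ref{sec:measures} to construct the liquid theory (Proposition~\ref{prop:liquid}). In~\S\ref{sec:condensed} we compare with condensed abelian groups and deduce the main theorems, which we now state.

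Let $\Light$ be the category of metrizable profinite sets, and let $K$ be the Cantor set. Consider three topologies on $\Light$, each coarser than the next. A finite family $(W_i\to S)_i$ is a cover
\begin{itemize}
\item for the \emph{extensive} topology, if it has sections over the parts of a finite clopen partition of $S$;
\item for the \emph{stratified} topology, if there are closed subsets $\emptyset=A_0\subseteq\dots\subseteq A_n=S$ such that over each nonempty $A_j\setminus A_{j-1}$ some $W_i\to S$ has a continuous section;
\item for the \emph{coherent} topology, if it is jointly surjective. The sheaves are then the light condensed sets.
\end{itemize}
A topology is \emph{finitary} if every covering sieve contains a finitely generated covering sieve. An object is \emph{internally projective} if the internal $\Hom$ out of it is exact. The following are Theorems~\ref{thm:unique}, \ref{thm:abelian} and~\ref{thm:analytic}.

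\begin{theorem_no}
There is exactly one finitary subcanonical topology on $\Light$ such that
\begin{enumerate}[label=\arabic*\textup{)}]
\item products of abelian sheaves are exact, and
\item the free abelian sheaf on each object of $\Light$ is represented by a topological space.
\end{enumerate}
It is the stratified topology. Among finitary subcanonical topologies, this is the finest one satisfying \textup{1)} and the coarsest one satisfying \textup{2)}.
\end{theorem_no}

\begin{theorem_no}
Let $\A$ be the category of abelian sheaves for the stratified topology.
\begin{itemize}
\item All limits and colimits in $\A$ are computed objectwise. The free sheaves $\Z[S]$, for $S$ in $\Light$, are compact, projective, internally projective and stable under tensor product, and $\Z[K]$ is a generator.
\item The integral cohomology of a compact metrizable space for the stratified topology is its \v Cech cohomology. The $\Ext$ groups in $\A$ between second countable locally compact abelian groups are the condensed ones.
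\end{itemize}
\end{theorem_no}

For $S$ in $\Light$, let $M_\sol(S)$ be the sheaf of integral measures on $S$. For $0<p\le1$, let $M_{<p}(S)$ be the sheaf of real measures that are $\ell^{p'}$-summable for some $p'<p$. In each case the sections of $M(S)$ over $T$ are the morphisms $T\to S$ of an additive category, and we call the additive presheaves on this category \emph{modules} (see~\S\ref{sec:measures}).

\begin{theorem_no}
Let $M$ be $M_\sol$, or $M_{<p}$ with $0<p\le 1$. The modules form a full subcategory of $\A$, stable under limits, colimits, extensions and internal $\Hom$, and their derived category embeds fully faithfully in $D(\A)$. They carry a tensor product with $M(S)\otimes M(S')=M(S\times S')$, for which the $M(S)$ are compact, projective and internally projective generators. For $M_\sol$ the modules are the light solid abelian groups. For $M_{<p}$ they include the restriction to $\Light$ of every $p$-liquid vector space.
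\end{theorem_no}

The case of $M_{<p}$ is the analogue of \cite[Theorem~6.5]{analytic}, the theorem behind the Liquid Tensor Experiment. That theorem gives exactness of certain complexes after passing to a surjective cover. Here we need exactness on the Cantor set itself, so we give an independent proof.

Something is lost as well: a surjection in $\Light$ need not be an epimorphism of stratified sheaves, and a countable product of epimorphisms of sheaves of \emph{sets} need not be an epimorphism (Remark~\ref{rem:price}). We make no claim about non-metrizable test spaces, and the results have not been formalized.

Several ideas come from earlier work. The stratified topology imitates the cdh topology of Suslin and Voevodsky \cite{sv}, and Proposition~\ref{prop:excision} follows the pattern of \cite{voevodsky}. The use of retractions in Proposition~\ref{prop:objectwise} comes from the proof by Clausen and Scholze that $\Z[\N\cup\{\infty\}]$ is internally projective; see \cite[Theorem~5]{warn}. Sheaves on the Cantor set for clopen covers were studied in constructive mathematics by Escard\'o and Xu \cite{ex}. That light solid groups are modules over a ring is known; see \cite{lestum}. In the liquid case, we take from \cite{analytic} the passage to integral Laurent series and the use of the Breen--Deligne resolution, and our estimates are inspired by Kalton's treatment of $\Ext^1$ for $\ell^p$ \cite{kalton}. The recent preprint \cite{plasmatic} also studies light liquid vector spaces through a filling argument; it works with the coherent topology and finds its fillings on a profinite cover.

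\section{Preliminaries}\label{sec:prelim}

\subsection{Light profinite sets}
We use the terminology of \cite[\S3]{source} for sieves, coverages and sheaves. A \emph{cover} is a finite family generating a covering sieve.

The category $\Light$ is essentially small and has countable limits. Each object embeds in $K=(\Z/2)^{\N}$, and \emph{every nonempty closed subset of an object is a retract of it} \cite[Lemma~3]{warn}. A topological space $X$ gives a sheaf $C(-,X)$ for the coherent topology, again denoted $X$. This is fully faithful on metrizable spaces \cite[Proposition~2.2.4]{solidnotes}.

We write $\fr E$ for the free abelian group on a set $E$, and $\|\cdot\|$ for its $\ell^1$-norm. If $S=\varprojlim S_\ell$ is a sequential limit of finite sets along surjections, let $\Z[S]_{\le k}$ be the limit of the balls of radius $k$ in $\fr{S_\ell}$. It is an object of $\Light$, whose points are the elements of $\fr S$ of norm at most $k$. Put
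\[
\Z[S](T)=\bigcup_k C\bigl(T,\Z[S]_{\le k}\bigr),\qquad |z|=\max_{t\in T}\|z(t)\|.
\]
This is the restriction to $\Light$ of the free condensed abelian group on $S$ \cite[Proposition~2.1]{analytic}. It is represented by the space $\bigcup_k\Z[S]_{\le k}$ with the colimit topology.

\subsection{Free sheaves}
For a topology $\T$ on $\Light$, let $\Z_\T[S]$ be the free abelian $\T$-sheaf on $S$.

\begin{lemma}\label{lem:general}
Let $\T$ be a topology on $\Light$.
\begin{enumerate}
\item If $\T$ is finitary and subcanonical, it is contained in the coherent topology.
\item A finite family $(W_i\to S)_i$ is a $\T$-cover if and only if $\bigoplus_i\Z_\T[W_i]\to\Z_\T[S]$ is an epimorphism.
\end{enumerate}
\end{lemma}
\begin{proof}
If a cover misses a point, its pullback to that point is a covering sieve containing at most the map $\emptyset\to *$. For this sieve, $\Hom(-,\{0,1\})$ has one compatible family and two amalgamations. This proves a).

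For b), let $R$ be the sieve generated by the family. The cokernel is the sheafification of the presheaf sending $T$ to the free abelian group on the maps $T\to S$ outside $R$. It vanishes exactly when the class of $\mathrm{id}_S$ vanishes locally, that is, when $R$ contains a covering sieve.
\end{proof}

\subsection{The Breen--Deligne resolution}\label{subsec:BD}
Every abelian group $A$ has a resolution, functorial in $A$, whose term in degree $0$ is $\fr A$ and whose term in each degree is a finite sum of groups $\fr{A^r}$ \cite[Theorem~4.5]{condensed}. By the Yoneda lemma, its differential is given on each summand by a formula
\begin{equation}\label{eq:diff}
\partial[x]=\sum_B n_B[Bx],
\end{equation}
where the $B$ are finitely many integer matrices, each with a specified target summand. All natural maps between such functors have this form.

Let $Q(A)$ be the quotient of this complex by its value at the zero group, which is an acyclic direct summand. Then $Q(A)$ is a resolution of $A$, and $Q_i(A)$ is free on the nonzero tuples $x\in A^r$ of the various summands. We call these tuples \emph{cells}. A homomorphism $f$ induces a chain map $f_*$, and $0_*=0$. In degree $0$, a \emph{cycle} means an element of the kernel of the augmentation.

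The functors $A\mapsto Q_i(A\oplus A)$ are projective. Hence there is a natural null-homotopy $\eta$ of the chain map $(\mathrm{pr}_1+\mathrm{pr}_2)_*-\mathrm{pr}_{1*}-\mathrm{pr}_{2*}$ from $Q(A\oplus A)$ to $Q(A)$. Subtracting from $\eta$ its composites with the two coordinate idempotents, we can assume that it vanishes on $Q(A\oplus0)$ and $Q(0\oplus A)$. For parallel homomorphisms $f,g$, put $\eta(f,g)[x]=\eta[(fx,gx)]$. Then
\begin{equation}\label{eq:eta}
(f+g)_*-f_*-g_*=\partial\,\eta(f,g)+\eta(f,g)\,\partial,\qquad \eta(f,g)[x]=0\ \text{ if } fx=0 \text{ or } gx=0.
\end{equation}

If $A=\fr E$, the norm $\|x\|$ of a cell is the sum of the norms of its entries. The \emph{weight} of a chain is
\[
w\Bigl(\sum n_x[x]\Bigr)=\sum|n_x|\,\|x\|.
\]
In each degree there is a constant $C$, independent of $E$, such that
\begin{equation}\label{eq:etaweight}
w\bigl(\eta(f,g)[x]\bigr)\le C\bigl(\|fx\|+\|gx\|\bigr).
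\end{equation}

\section{The stratified topology}\label{sec:topology}

\begin{definition}
A sieve $R$ on $S$ is \emph{stratified} if there are closed subsets $\emptyset=A_0\subseteq\dots\subseteq A_n=S$ such that, over each nonempty stratum $A_j\setminus A_{j-1}$, some member of $R$ has a continuous section.
\end{definition}

\begin{proposition}\label{prop:topology}
The stratified sieves form a finitary subcanonical Grothendieck topology. Every finite family of closed subsets with union $S$ is a cover of $S$.
\end{proposition}
\begin{proof}
The top sieve is stratified, and stratifications and sections can be pulled back. Suppose that $R$ is stratified and that $f^*R'$ is stratified for each $f\in R$. Let $s$ be a section of a member $f\colon W\to S$ of $R$ over $A_j\setminus A_{j-1}$, and let $(B_k)_k$ be a chain of closed subsets of $W$ for $f^*R'$. The sets $A_{j-1}\cup s^{-1}(B_k)$ form a chain of closed sets from $A_{j-1}$ to $A_j$. Over each of its nonempty strata, composing two sections gives a section of a member of $R'$. So $R'$ is stratified.

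Only finitely many members of a sieve are used in the definition, and they are jointly surjective. Thus the topology is finitary and is contained in the coherent topology, which is subcanonical. For the last assertion, let $A_j$ be the union of the first $j$ subsets.
\end{proof}

\begin{definition}
A \emph{blow-up} of $S$ consists of a closed subset $A\subseteq S$ and a map $S'\to S$ in $\Light$ that is bijective over $S\setminus A$. We write $A'$ for the preimage of $A$ in $S'$.
\end{definition}

The map $S'\to S$ is closed, so it is a homeomorphism over $S\setminus A$. Hence $(S'\to S,\ A\to S)$ is a stratified cover.

\begin{remark}\label{rem:price}
Let $S=\N\cup\{\infty\}$. Let $W$ be the disjoint union of the closures of the even and of the odd numbers. Then $W\to S$ is a stratified cover with no section. The surjection $W^{\N}\to S^{\N}$ has no section over any nonempty open set, since such a set contains a full copy of one of the factors. The last nonempty stratum of a stratification is open, so this surjection is not a stratified cover.
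\end{remark}

\section{Sheaves}\label{sec:sheaves}

From now on, sheaves and covers refer to the stratified topology unless another one is named.

\subsection{Sheaves of sets}

\begin{proposition}\label{prop:excision}
A presheaf $X$ on $\Light$ is a sheaf if and only if $X(\emptyset)$ is a point and, for every blow-up, the map
\[
X(S)\longrightarrow X(S')\times_{X(A')}X(A)
\]
is a bijection.
\end{proposition}
\begin{proof}
Let $X$ be a sheaf. The empty sieve covers $\emptyset$, so $X(\emptyset)$ is a point. Let $(x',a)$ lie in the fibre product. The space $S'\times_SS'$ is the union of two closed subsets, the diagonal and $A'\times_AA'$. The two pullbacks of $x'$ agree on both subsets, so they agree. Thus $(x',a)$ is a compatible family and has a unique amalgamation.

Conversely, the families $(S'\to S,\ A\to S)$ and the empty family on $\emptyset$ are stable under pullback, so they form a coverage. A presheaf satisfying the two conditions is a sheaf for these families, hence for the topology $\T$ that they generate \cite[Proposition~3.15]{source}. We show by induction on $n$ that a sieve $R$ stratified by $A_0\subseteq\dots\subseteq A_n$ is $\T$-covering. The case $n=0$ is clear, and we can assume that $U=S\setminus A_{n-1}$ is nonempty. Let $s$ be a section over $U$ of a member $W\to S$ of $R$, and let $S'$ be the closure of $s(U)$ in $W$. Since $s(U)$ is closed in the preimage of $U$, the pair $(S',A_{n-1})$ is a blow-up. The pullback of $R$ to $S'$ is the top sieve, and its pullback to $A_{n-1}$ is $\T$-covering by induction. Hence $R$ is $\T$-covering.
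\end{proof}

The next result shows that cells can be attached as usual.

\begin{proposition}\label{prop:spaces}
Let $X$ be a compact metrizable space.
\begin{enumerate}
\item There is a map $S\to X$, with $S$ in $\Light$, through which every map from an object of $\Light$ to $X$ factors.
\item Let $A\subseteq X$ be closed and let $A\to B$ be a map to a compact metrizable space. The topological pushout $Y=X\sqcup_AB$ is also the pushout in sheaves.
\end{enumerate}
\end{proposition}
\begin{proof}
For $n\ge1$, choose a finite open cover $\mathcal U_n$ of $X$ by sets of diameter at most $1/n$. Let $S\subseteq\prod_n\mathcal U_n$ be the closed set of sequences whose closures have a common point, and send each sequence to that point. Given $f\colon T\to X$, choose locally constant maps $U_n\colon T\to\mathcal U_n$ with $f(t)\in U_n(t)$. They define a lift of $f$, which proves a).

For b), take a map $T\to Y$ and let $T_B$ be the preimage of $B$. The open set $T\setminus T_B$ maps to $X\setminus A$ and is a countable disjoint union of objects of $\Light$. By a), the map $T\times_YS\to T$ has a section over it. So $T\times_YS$ and $T_B$ cover $T$, and $X\sqcup B\to Y$ is an epimorphism of sheaves. We have $X\times_YB=A$, and $X\times_YX$ is the union of the closed subsets $X$ and $A\times_BA$. Therefore two maps from $X$ and $B$ to a sheaf that agree on $A$ descend uniquely to $Y$.
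\end{proof}

\subsection{Abelian sheaves}
Let $\A$ be the category of abelian sheaves.

\begin{proposition}\label{prop:objectwise}
All limits and colimits in $\A$ are computed objectwise.
\end{proposition}
\begin{proof}
Let $F$ be an abelian presheaf with $F(\emptyset)=0$. For every blow-up, $F(S')\to F(A')$ is surjective, because $A'$ is empty or a retract of $S'$. By Proposition~\ref{prop:excision}, $F$ is therefore a sheaf if and only if all the sequences
\[
0\longrightarrow F(S)\longrightarrow F(S')\oplus F(A)\longrightarrow F(A')\longrightarrow0
\]
are exact. This condition is stable under direct sums. If it holds for two terms of a short exact sequence of presheaves, it holds for the third. Limits of sheaves are always objectwise, so the kernel of a map of sheaves is a sheaf. It follows that its presheaf image, and then its presheaf cokernel, are sheaves.
\end{proof}

\begin{proposition}\label{prop:free}
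The sheaf $\Z[S]$ is the free abelian sheaf on $S$.
\end{proposition}
\begin{proof}
We show that the map of presheaves $\fr{\Hom(T,S)}\to\Z[S](T)$ is locally injective and locally surjective.

Suppose that $\sum n_i[f_i]$ maps to zero. Consider the partitions of the index set in which the $n_i$ sum to zero over each block. For each such partition, take the closed subset of $T$ on which the $f_i$ agree within each block. These subsets cover $T$, and $\sum n_i[f_i]$ restricts to zero on each of them.

Now let $z\in\Z[S](T)$. The sum of the coefficients of $z(t)$ is locally constant, so we can assume that it is a constant $d$. The sets $T_j=\{t:\|z(t)\|\le j\}$, for $-1\le j\le|z|$, are closed. If $T_j\ne T_{j-1}$, write $j=a+b$ and $d=a-b$ with $a,b\in\N$. Order $S$ by an embedding in $\R$, and let $W_j\subseteq T\times S^a\times S^b$ be the closed set defined by
\[
x_1\le\dots\le x_a,\qquad y_1\le\dots\le y_b,\qquad z(t)=\sum[x_i]-\sum[y_i].
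\]
The projection $W_j\to T_j$ is bijective over $T_j\setminus T_{j-1}$, so it has a continuous section there. Hence the $W_j$ cover $T$. On $W_j$, the section $z$ is a signed sum of maps to $S$.
\end{proof}

\subsection{Exact products}

\begin{proposition}\label{prop:finest}
Let $\T$ be a finitary subcanonical topology on $\Light$ for which products of abelian sheaves are exact. Then $\T$ is contained in the stratified topology.
\end{proposition}

The proof applies exactness to all translates of a cover of the group $K$ at once. We first need two standard tools concerning Baire category.

\begin{lemma}\label{lem:baire}
\leavevmode
\begin{enumerate}
\item Let $Y$ be a Polish space and let $D\subseteq K\times Y$ be a closed set projecting onto $K$. Then $D$ contains the graph of a continuous map defined on a dense $G_\delta$ subset of $K$.
\item For every dense $G_\delta$ subset $G\subseteq K$, there is a continuous map $h\colon K\to K$ such that $h(x)\in G$ and $h(x)+x\in G$ for all $x$.
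\end{enumerate}
\end{lemma}
\begin{proof}
By the Jankov--von Neumann theorem, $D$ contains the graph of a Baire measurable map, and such a map is continuous on a dense $G_\delta$ set \cite[Theorems~18.1, 21.6 and~8.38]{kechris}.

For b), write $G$ as a decreasing intersection of dense open sets $O_n$. Choose consecutive finite intervals $I_n$ partitioning $\N$, and words $w_n\in(\Z/2)^{I_n}$, such that every sequence equal to $w_n$ on $I_n$ lies in $O_n$. This is possible because only finitely many prefixes can precede $I_n$, and we can lengthen $w_n$ for each in turn. On $I_n$, let $h(x)$ be $w_n$ if $n$ is odd and $w_n+x$ if $n$ is even. Then $h(x)\in O_n$ for all odd $n$, and $h(x)+x\in O_n$ for all even $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:finest}]
Every sieve on $\emptyset$ is stratified, and every other object is a retract of $K$. So it is enough to consider a $\T$-cover $(f_i\colon W_i\to K)_i$. Let $f\colon W=\coprod_iW_i\to K$ be the induced map.

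For each $b\in K$ the translates $b+f_i$ form a $\T$-cover, and so give an epimorphism $\bigoplus_i\Z_\T[W_i]\to\Z_\T[K]$. The product of these maps over all $b$ is an epimorphism. Hence the section $([\mathrm{id}_K])_b$ of $\prod_b\Z_\T[K]$ lifts on some $\T$-cover $(V_j\to K)_j$. By Lemma~\ref{lem:general}, the map $g\colon V=\coprod_jV_j\to K$ is surjective, and $\Z[W]$ and $\Z[K]$ are $\T$-sheaves. Mapping the lifts to $\Z[W]$, we obtain for every $b$ a section $\sigma\in\Z[W](V)$ with
\begin{equation}\label{eq:lift}
f_*\sigma(v)=[g(v)+b]\qquad\text{for all }v\in V.
\end{equation}

The space $Y=\coprod_kC(V,\Z[W]_{\le k})$, with the uniform topology on each summand, is Polish. The pairs $(b,\sigma)$ satisfying~\eqref{eq:lift} form a closed subset of $K\times Y$. Apply Lemma~\ref{lem:baire} a) to this set and to $\{(g(v),v):v\in V\}$. We obtain a dense $G_\delta$ set $G$, a continuous map $b\mapsto\sigma_b$ on $G$ satisfying~\eqref{eq:lift}, and a continuous section $\gamma\colon G\to V$ of $g$. With $h$ as in Lemma~\ref{lem:baire} b), put
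\[
s(x)=\sigma_{h(x)+x}\bigl(\gamma(h(x))\bigr),\qquad x\in K.
\]
By compactness, the $\sigma_{h(x)+x}$ lie in finitely many summands of $Y$. Thus $s\in\Z[W](K)$, and $f_*s(x)=[h(x)+h(x)+x]=[x]$. So $\bigoplus_i\Z[W_i]\to\Z[K]$ is a split epimorphism in $\A$. By Proposition~\ref{prop:free} and Lemma~\ref{lem:general}, the family $(f_i)_i$ is a stratified cover.
\end{proof}

\section{Fillings}\label{sec:fillings}

Sheafifying the construction of~\S\ref{subsec:BD} gives a resolution $Q(A)$ of every $A$ in $\A$. Suppose that $A$ is a filtered union of objects $X$ of $\Light$ containing $0$. Then $Q_i(A)$ is a filtered union of finite sums of the sheaves $\Z[X^r]/\Z[0]$, which are direct summands of the $\Z[X^r]$. A section $z$ over $T$ is determined by the chains $z(t)\in Q_i(A(*))$. We write $|z|$ for the largest number of cells in a chain $z(t)$, counted with multiplicity. If all these cells lie in $X^r$, we say that $z$ is \emph{supported on $X$}. In that case $z$ comes from the stage $X$ of the union, as one sees by applying a retraction.

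Splitting cylinders one at a time, write $K=\varprojlim K_\ell$, where $K_0$ is a point and each $\pi_\ell\colon K_\ell\to K_{\ell-1}$ has one fibre with two elements and all other fibres with one. A section of $Q_i(\Z[K])$ over $T$ is then the same as a compatible sequence of locally constant maps
\[
z_\ell\colon T\longrightarrow Q_i(\fr{K_\ell})
\]
of uniformly bounded weight. We put $w(z)=\max_tw(z(t))$.

\begin{proposition}\label{prop:filling}
For every $i\ge0$ and $\theta>1$ there is a constant $C$ with the following property. For every $T$ in $\Light$, every cycle $z\in Q_i(\Z[K])(T)$ is the boundary of some $y\in Q_{i+1}(\Z[K])(T)$ with $w(y)\le Cw(z)^\theta$.
\end{proposition}

We first treat the group $\Z$, and then record an inequality for masses on the sets $K_\ell$.

\begin{lemma}\label{lem:integers}
For every $i\ge0$ and $\theta>1$ there is a constant $C$ such that every cycle $z\in Q_i(\Z)$ is the boundary of a chain of weight at most $Cw(z)^\theta$.
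\end{lemma}
\begin{proof}
All operators below are additive and are defined in degrees at most $i$. Call an operator on $Q(\Z)$ \emph{negligible} if it takes only finitely many values on cells.

\emph{Step 1: approximate division.} We claim that there is a constant $C_0\geq1$ such that, for every integer $N\ge2$, there are operators $\psi$ of degree $0$ and $\gamma$ of degree $1$ with the following properties:
\begin{itemize}
\item $\psi[x]$ is a signed sum of at most $C_0$ cells, each of norm at most $C_0(\|x\|/N+1)$;
\item $w(\gamma[x])\le C_N\|x\|$ for some constant $C_N$;
\item $1-\partial\gamma-\gamma\partial-N\psi$ is negligible.
\end{itemize}

To a summand of $Q$ whose cells are $r$-tuples, attach the group $V=\Z^r$, the tuple $\xi\in V^r$ of its basis vectors, and the resolution $D(V)=Q(V\oplus\Z)/Q(\Z)$ of $V$. Let $\alpha\in[0,1)^r$, and let $B$ be a matrix whose target summand has data $V',\xi'$. Define $B_\alpha\colon V'\oplus\Z\to V\oplus\Z$ to be the identity on $\Z$ and to send $\xi'$ to $B\xi+\lfloor B\alpha\rfloor$. With braces denoting fractional parts, we have
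\[
(B'B)_\alpha=B_\alpha\circ B'_{\{B\alpha\}}.
\]
A \emph{family of level $j$} assigns an element $u(\alpha)\in D(V)$ to each summand of $Q_j$ and each $\alpha$. If $u$ has level $j-1$, formula~\eqref{eq:diff} gives a family of level $j$:
\[
(\delta u)(\alpha)=\sum_Bn_B\,(B_\alpha)_*u(\{B\alpha\}).
\]
The operator $\delta$ commutes with $\partial$. We have $\delta^2=0$, by the composition rule and because the matrices in~\eqref{eq:diff} define a complex. If $u$ takes finitely many values, so does $\delta u$, since $\lfloor B\alpha\rfloor$ ranges over a finite set.

Put $\psi_0(\alpha)=[\xi]$. Then $\delta\psi_0$ consists of cycles. As $D(V)$ is a resolution, we can inductively choose families $\psi_j$ of level $j$ with $\partial\psi_j=\delta\psi_{j-1}$, each taking finitely many values. They do not depend on $N$.

Now restrict to $\alpha\in N^{-1}\Z^r$. The families $\iota_j(\alpha)=[N\xi+N\alpha]$ satisfy $\partial\iota_j=\delta\iota_{j-1}$, and $\iota_0-N\psi_0$ has augmentation zero in $V$. So we can inductively choose families $\gamma_j$, starting from $\gamma_{-1}=0$, with
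\begin{equation}\label{eq:gamma}
\partial\gamma_j+\delta\gamma_{j-1}=\iota_j-N\psi_j.
\end{equation}
Lift the values of $\psi_j$ and $\gamma_j$ to $Q(V\oplus\Z)$, using only cells outside $Q(\Z)$. For $x\in\Z^r$, let $e_x\colon V\oplus\Z\to\Z$ be the identity on $\Z$ and send $\xi$ to $\lfloor x/N\rfloor$. For a $j$-cell $x$, with $\alpha=\{x/N\}$, define
\[
\psi[x]=(e_x)_*\psi_j(\alpha),\qquad\gamma[x]=(e_x)_*\gamma_j(\alpha).
\]
The first two properties follow from finiteness of the sets of values. We have $e_xB_\alpha=e_{Bx}$ and $(e_x)_*\iota_j(\alpha)=[x]$. So~\eqref{eq:gamma} gives $(\partial\gamma+\gamma\partial)[x]=[x]-N\psi[x]$, up to terms in $Q(\Z)$ depending only on $\alpha$ and the summand, and up to fixed terms for the faces with $Bx=0$. These errors are negligible, which proves the claim.

\emph{Step 2: a contraction.} Fix $N>2C_0$ with $NC_0(2C_0/N)^\theta\le1/2$, and consider the chain map $\varphi=1-\partial\gamma-\gamma\partial$. There is $s_0\ge N$ such that, if $\|x\|>s_0$, all cells of $\psi[x]$ and of $\varphi[x]$ have norm at most $2C_0\|x\|/N<\|x\|$.

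Augment the complex by $Q_{-1}=\Z$, and on this term put $\gamma=0$, $\varphi=1$ and $h(n)=n[1]$. We extend $h$, degree by degree, so that $\partial h+h\partial=1$ and $\nu=h-\gamma-h\varphi$ is negligible. On $Q_{-1}$ we have $\nu=0$. Suppose that $h$ is defined below degree $j$. The operator $c=1-h\partial$ on $Q_j(\Z)$ takes values in cycles, and
\[
c-\partial\gamma-c\varphi=\gamma\partial-h\partial+h\varphi\partial=-\nu\partial.
\]
Hence $-\nu\partial[x]$ is a cycle, and it takes finitely many values. Choose a negligible $\nu'$ with $\partial\nu'=-\nu\partial$. For the finitely many $j$-cells with $\|x\|\le s_0$, let $h[x]$ be any chain with boundary $c[x]$. For the others define, by recursion on the norm,
\[
h[x]=\gamma[x]+h\varphi[x]+\nu'[x].
\]
By induction on the norm, $\partial h[x]=c[x]$. The operator $\nu$ agrees with $\nu'$ on all but finitely many $j$-cells, so it is negligible in degree $j$.

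Let $W(s)$ be the largest weight of $h[x]$ over the $i$-cells with $\|x\|\le s$. Since $\varphi-N\psi$ is negligible, the recursion gives a constant $C_1$ with
\[
W(s)\le C_1s+NC_0\,W(2C_0s/N)\qquad(s>s_0).
\]
By the choice of $N$, induction gives $W(s)\le Cs^\theta$ with $C=\max(2C_1,W(s_0))$. A cycle $z=\sum n_x[x]$ equals $\partial hz$, and $w(hz)\le C\sum|n_x|\|x\|^\theta\le Cw(z)^\theta$.
\end{proof}

\begin{lemma}\label{lem:masses}
Let $m_\ell\colon K_\ell\to\R_{\ge0}$ be functions of total mass at most $k$, with $(\pi_\ell)_*m_\ell\ge m_{\ell-1}$. Let $\lambda_\ell$ be the smaller value of $m_\ell$ on the two-element fibre of $\pi_\ell$. For every $\theta>1$,
\[
\sum_{\ell\ge1}\lambda_\ell^\theta\le\frac{k^\theta}{2^\theta-2}.
\]
\end{lemma}
\begin{proof}
To bound the sum up to $L$, replace each $m_\ell$ with $\ell\le L$ by the pushforward of $m_L$. This can only increase the $\lambda_\ell$. For $0\le a\le b$ we have $(a+b)^\theta-a^\theta-b^\theta\ge(2^\theta-2)a^\theta$, since the left side is nondecreasing in $b$. So the quantity $\sum_sm_\ell(s)^\theta$, which starts at most at $k^\theta$, drops by at least $(2^\theta-2)\lambda_\ell^\theta$ at step $\ell$.
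\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:filling}]
Fix $k\ge1$. To every cycle $z\in Q_i(\fr K)$ of weight at most $k$ we will assign a chain $y$ such that $\partial y=z$, such that $w(y)\le Ck^\theta\log(2k)$, and such that \emph{the image $y_\ell$ of $y$ at level $\ell$ depends only on $z_\ell$}. Applied at every point of $T$, this rule gives locally constant maps $y_\ell$, hence a section over $T$. As $\theta>1$ is arbitrary, the logarithm is harmless. Constants depend only on $i$ and $\theta$.

\emph{Projections adapted to $z$.} If $z_\ell=\sum n_x[x]$, put $m_\ell(s)=\sum|n_x|\,\|x(s)\|$, where $x(s)\in\Z^r$ is the tuple of coefficients of $s\in K_\ell$. The total mass of $m_\ell$ is $w(z_\ell)\le k$, and Lemma~\ref{lem:masses} applies. In the two-element fibre of $\pi_\ell$, call the point of smaller mass \emph{minor}, breaking ties by a fixed rule. Let $\sigma_\ell$ be the section of $\pi_\ell$ that misses the minor point. Composing these sections embeds each $K_\ell$ in $K$. Let $r_\ell$ be the endomorphism of $\fr K$ induced by $K\to K_\ell\to K$, and put $r_{-1}=0$ and $r_\infty=1$. Then $r_ar_b=r_{\min(a,b)}$.

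Call $\ell\ge1$ an \emph{event} if $\lambda_\ell\ne0$. The $\lambda_\ell$ are integers, so there are finitely many events $\ell_1<\dots<\ell_e$, and
\begin{equation}\label{eq:events}
e\le\sum\lambda_\ell\le\sum\lambda_\ell^\theta\le Ck^\theta.
\end{equation}
If $\ell$ is not an event, no cell of $z_\ell$ involves the minor point, and so $z_\ell=(\sigma_\ell)_*z_{\ell-1}$. Consequently $(r_b)_*z=(r_a)_*z$ whenever $0\le a\le b\le\infty$ and $(a,b]$ contains no event. In that case
\begin{equation}\label{eq:noevent}
(r_b-r_a)_*z=(r_b-r_a)_*(r_b)_*z=(r_b-r_a)_*(r_a)_*z=0.
\end{equation}

\emph{The filling.} By~\eqref{eq:events} there is an integer $D\le C\log(2k)$, depending only on $k$, with $2^D\ge2e+2$. Let $(a_j)_{0\le j\le2^D}$ be the sequence
\[
-1,\ 0,\ \ell_1-1,\ \ell_1,\ \dots,\ \ell_e-1,\ \ell_e,\ \infty,\ \dots,\ \infty.
\]
For a dyadic interval $J=[j,j']\subseteq[0,2^D]$ put $r_J=r_{a_{j'}}-r_{a_j}$. Then $r_{[0,2^D]}=1$, and $r_J=r_{J^-}+r_{J^+}$ for the two halves $J^\pm$ of $J$. By~\eqref{eq:eta},
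\[
z=\sum_{|J|=1}(r_J)_*z+\partial\sum_{|J|\ge2}\eta(r_{J^-},r_{J^+})z.
\]
By~\eqref{eq:noevent}, the first sum reduces to the terms $(r_\ell-r_{\ell-1})_*z$ with $\ell\in\{0,\ell_1,\dots,\ell_e\}$.

The map $r_\ell-r_{\ell-1}$ factors as $d_\ell\chi_\ell$ through $\Z$. For $\ell\ge1$, the map $\chi_\ell$ is the coefficient of the minor point of $K_\ell$, and $d_\ell(1)$ is the minor point minus the other point of its fibre. For $\ell=0$, the map $\chi_0$ is the sum of the coefficients and $d_0(1)$ is the point of $K_0$. The cycle $(\chi_\ell)_*z\in Q_i(\Z)$ has weight at most $\lambda_\ell$, or at most $k$ if $\ell=0$. Let $v_\ell$ be its filling from Lemma~\ref{lem:integers}, chosen once and for all for each cycle of $Q_i(\Z)$. Put
\[
y=\sum_{\ell\in\{0,\ell_1,\dots,\ell_e\}}(d_\ell)_*v_\ell+\sum_{|J|\ge2}\eta(r_{J^-},r_{J^+})z.
\]
Then $\partial y=z$.

\emph{The weight.} The first sum has weight at most $Ck^\theta$, by~\eqref{eq:events}. Consider the term of $J=[j,j']$, and put $a=a_j$ and $c=a_{j'}$. If $a=\infty$, the term is zero. If $a=-1$, its weight is at most $Ck$ by~\eqref{eq:etaweight}. Otherwise, the term does not change when $z$ is replaced by $(r_c)_*z$; if $c=\infty$, we use in place of $c$ any finite index beyond $a$ and all events. Both maps $r_{J^\pm}$ have norm at most $2$ and kill the points of $K_a$. By~\eqref{eq:etaweight}, the weight of the term is at most $C$ times the mass of $m_c$ outside $K_a$. At step $\ell$, the mass on $K_a$ drops by at most $\lambda_\ell$. So the mass of $m_c$ outside $K_a$ is at most
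\[
w(z_c)-w(z_a)+\sum_{a<\ell\le c}\lambda_\ell.
\]
Over the intervals $J$ of one given length, these bounds add up to at most $k+\sum\lambda_\ell\le Ck^\theta$. There are $D$ lengths, so $w(y)\le Ck^\theta\log(2k)$.

\emph{Dependence on $z_\ell$.} The chain $z_\ell$ determines $\sigma_1,\dots,\sigma_\ell$, the events up to $\ell$, and hence all the numbers $\min(a_j,\ell)$. On the quotient $\fr{K_\ell}$, the map $r_a$ induces the identity if $a\ge\ell$, and an endomorphism determined by $z_\ell$ if $a<\ell$. So the image of the second sum at level $\ell$ depends only on $z_\ell$. In the first sum, the terms of index greater than $\ell$ have image zero, because the corresponding maps $d$ do. The images of the other terms depend only on $z_\ell$.
\end{proof}

\section{Theories of measures}\label{sec:measures}

\subsection{Modules}
Let $\HH$ be the additive category with the objects of $\Light$ and with $\HH(T,S)=\Z[S](T)=\Hom_\A(\Z[T],\Z[S])$. It is symmetric monoidal for the cartesian product of spaces. The norm $|\cdot|$ is submultiplicative for composition and for tensor product. By Propositions~\ref{prop:objectwise} and~\ref{prop:free}, the $\Z[S]$ are compact projective generators of $\A$. So $\A$ is the category of additive presheaves on $\HH$.

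\begin{definition}
A \emph{theory of measures} is an additive symmetric monoidal functor $u\colon\HH\to\M$ that is the identity on objects. A \emph{module} is an additive presheaf on $\M$, and $M(S)$ denotes the module $\M(-,S)$. Let $u^*\colon\Mod(\M)\to\A$ be restriction and let $u_!$ be its left adjoint, so that $u_!\Z[S]=M(S)$. The theory is \emph{analytic} if the counit $\mathbf Lu_!\,u^*M(K)\to M(K)$ is an isomorphism.
\end{definition}

This is modelled on the analytic rings of \cite[Lecture~VII]{condensed}, and it has the same formal consequences.

\begin{lemma}\label{lem:analytic}
Let $u\colon\HH\to\M$ be an analytic theory of measures.
\begin{enumerate}
\item The functor $u^*$ is fully faithful on derived categories. It identifies $\Mod(\M)$ with a full subcategory of $\A$, stable under limits, colimits, extensions and the functors $\iHom(A,-)$ for $A$ in $\A$.
\item $\Mod(\M)$ is closed symmetric monoidal, with $M(S)\otimes M(S')=M(S\times S')$. The $M(S)$ are compact, projective and internally projective, and $M(K)$ is a generator.
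\end{enumerate}
\end{lemma}
\begin{proof}
Every $M(S)$ is a retract of $M(K)$, which is therefore a compact projective generator. The functors $\mathbf Lu_!$ and $u^*$ preserve sums and triangles, so the counit is an isomorphism on the whole derived category. This gives full faithfulness, and stability under extensions follows by considering $\Ext^1$. Limits and colimits are objectwise on both sides. If $N$ is a module, so is $\iHom(\Z[S],N)=N(S\times-)$. A general $\iHom(A,N)$ is a limit of such sheaves.

The monoidal structure in b) is Day convolution. Its internal $\Hom$ from $M(S)$ to $N$ is $N(S\times-)$, which is exact in $N$.
\end{proof}

Fix $0<p\le1$. We consider three theories, whose sheaves $M(S)$ come from \cite{condensed, analytic}.
\begin{itemize}
\item $\M_\sol(T,S)=\Hom\bigl(C(S,\Z),C(T,\Z)\bigr)$.
\item $\M_q(T,S)$ consists of the Laurent series $\sum_{n\gg-\infty}z_nq^n$ with $z_n\in\HH(T,S)$ and $|z_n|=O(\rho^n)$ for some $1<\rho<2^p$. Composition and tensor product are given by multiplying series.
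\item $\M_{<p}(T,S)$ consists of the families $(\mu_t)_{t\in T}$ of real Radon measures on $S=\varprojlim S_\ell$ such that $t\mapsto\mu_t(U)$ is continuous for every clopen $U$, and such that $\sup_{t,\ell}\sum_{s\in S_\ell}|\mu_t(s)|^{p'}<\infty$ for some $0<p'<p$. They are composed as operators $C(S,\R)\to C(T,\R)$, and tensored as product measures.
\end{itemize}
Stability of the last class under these operations is known, and also follows from Lemma~\ref{lem:real} below.

\subsection{Laurent series}
In this subsection $u$ is the theory $\M_q$, and $M=M_q(K)$ is regarded as an object of $\A$. It is the filtered union of the objects
\[
X(c,\rho)=\Bigl\{\sum_{n\ge-c}x_nq^n:\ x_n\in\Z[K]_{\le c\rho^n}\Bigr\}\qquad(c\in\N,\ 1<\rho<2^p)
\]
of $\Light$, each of which is stable under multiplication by $q$. The terms of $Q(M)$ are filtered colimits of projectives, so the complex $\widehat Q=u_!Q(M)$ computes $\mathbf Lu_!M$.

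Explicitly, a section of $\widehat Q_i$ over $T$ is a Laurent series $\sum z_mq^m$, where the $z_m\in Q_i(M)(T)$ are supported on a common $X(c,\rho)$ and $|z_m|=O(\rho^m)$. There are two commuting automorphisms of $\widehat Q$. One is multiplication of series by $q$. The other, denoted $\tau$, multiplies every cell by $q$.

\begin{proposition}\label{prop:laurent}
The map $\tau-q$ is injective on $\widehat Q$, and the counit induces a quasi-isomorphism $\widehat Q/(\tau-q)\to M$.
\end{proposition}

Before the proof, we describe the quotient concretely. The \emph{order} of a cell of $Q(M(*))$ is the least exponent of $q$ occurring in its entries. Let $Q^\infty$ be the complex of formal sums of cells that have, for each $n$, only finitely many terms of order at most $n$. To a section $\sum z_mq^m$ of $\widehat Q$ over $T$, attach the function $t\mapsto\sum\tau^mz_m(t)$ from $T$ to $Q^\infty$. We call the functions obtained in this way \emph{tame}. This assignment is a chain map. The counit corresponds to the augmentation of $Q^\infty$, which sums cells $q$-adically.

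\begin{lemma}\label{lem:tame}
\leavevmode
\begin{enumerate}
\item The complex of tame functions on $T$ is $\widehat Q(T)/(\tau-q)$.
\item For $m,j\ge0$, let $z_{m,j}\in Q_i(M)(T)$ be supported on a fixed $X(c,\rho)$. Suppose that all its cells have order at least $j$, and that $|z_{m,j}|\le c\rho^m$. Then $\sum_{m,j}\tau^mz_{m,j}$ is tame.
\end{enumerate}
\end{lemma}
\begin{proof}
Multiples of $\tau-q$ give the zero function. Conversely, suppose that $\sum z_mq^m$ gives the zero function, with the $z_m$ supported on $X=X(c,\rho)$ and $|z_m|=O(\rho^m)$. Put
\[
y_m=\sum_{j\le m}\tau^{j-m-1}z_j=-\sum_{j>m}\tau^{j-m-1}z_j,
\]
where the second equality holds pointwise in $Q^\infty$. The first expression shows that $y_m$ is a section with $|y_m|=O(\rho^m)$. The second shows that it is supported on $X$. We have $(\tau-q)\sum y_mq^m=\sum z_mq^m$, which proves a).

For b), choose $0<\delta<1$ with $\rho'=\rho^{1/(1-\delta)}<2^p$. The map $\tau^{-\lfloor\delta j\rfloor}$ moves a coefficient of index $n\ge j$ to an index at least $(1-\delta)n$. Hence $\tau^{-\lfloor\delta j\rfloor}z_{m,j}$ is supported on $X(c,\rho')$. Let $z'_n$ be the sum of these sections over the pairs with $m+\lfloor\delta j\rfloor=n$. For each $m\le n$ there are at most $1+1/\delta$ values of $j$, so $|z'_n|=O(\rho^n)$. The given function equals $\sum\tau^nz'_n$.
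\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:laurent}]
Injectivity follows by looking at the lowest term of a series. The augmentation is surjective, since it sends $[x]$ to $x$. It remains to show that every tame cycle $\xi=\sum\tau^mz_m$ is the boundary of a tame function. After multiplying by a power of $\tau$, we can assume that $m\ge0$, that all cells of the $z_m$ have order at least $0$, that the $z_m$ are supported on $X(c,\rho)$, and that $|z_m|\le c\rho^m$.

\emph{Separating the coefficients.} Let $c_n\colon M\to\Z[K]\subseteq M$ be the coefficient of $q^n$. Put $P_n=q^nc_n$ and $P_{>n}=\sum_{j>n}P_j$. By~\eqref{eq:eta}, the chain $\eta(P_j,P_{>j})[x]$ vanishes if $j$ is less than the order of $x$, and its cells have order at least $j$. So
\[
H=\sum_{j\in\Z}\eta(P_j,P_{>j})
\]
is an operator on $Q^\infty$. It commutes with $\tau$. Summing~\eqref{eq:eta} over $j$, the terms telescope to
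\[
\partial H+H\partial=1-\sum_n(P_n)_*.
\]
The function $H\xi$ is tame, by Lemma~\ref{lem:tame} b) applied to $z_{m,j}=\eta(P_j,P_{>j})z_m$ with a larger $c$. Moreover,
\[
\xi-\partial H\xi=\sum_{n\ge0}\tau^ny_n,\qquad\text{where }\ y_n=(c_n)_*\xi=\sum_{m\le n}(c_{n-m})_*z_m.
\]

\emph{Filling each coefficient.} The first expression for $y_n$ shows that it is a cycle. The second shows that it is a section of $Q(\Z[K])$ over $T$, of weight $O((n+1)\rho^n)$. Choose $\theta>1$ and $\rho_1$ with $\rho^\theta<\rho_1<2^p$. Proposition~\ref{prop:filling} gives sections $v_n$ with $\partial v_n=y_n$ and $w(v_n)\le C\rho_1^n$, for a constant $C\ge1$ independent of $n$. Then $\xi=\partial(H\xi+\sum\tau^nv_n)$, so it suffices to show that $\sum\tau^nv_n$ is tame.

\emph{Sorting cells by size.} In each summand, let $Y_j\subseteq\Z[K]^r$ be the compact set of tuples of norm at most $C\rho_1^j$, for $j\ge0$, and let $Y_{-1}=\{0\}$. The cells of $v_n$ lie in $Y_n$. Choose retractions $g_j\colon Y_n\to Y_j$ for $-1\le j\le n$, and put
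\[
v_{n,j}=(g_j)_*v_n-(g_{j-1})_*v_n\qquad(0\le j\le n).
\]
Then $v_n=\sum_jv_{n,j}$, and the cells of $v_{n,j}$ lie in $Y_j$. Only the cells of $v_n$ outside $Y_{j-1}$ contribute to $v_{n,j}$. The bound on $w(v_n)$ therefore gives $|v_{n,j}|=O(\rho_1^{n-j})$, uniformly in $n$ and $j$. Lemma~\ref{lem:tame} b) now applies to the sections $\tau^jv_{m+j,j}$, and shows that $\sum\tau^nv_n$ is tame.
\end{proof}

\subsection{Real measures}
For the coherent topology, the next lemma is contained in \cite[Lecture~VI]{analytic}. We need it without passing to a cover.

\begin{lemma}\label{lem:real}
Setting $q=1/2$ gives, for all $S$ and $T$, an exact sequence
\[
0\longrightarrow\M_q(T,S)\xrightarrow{\ 1-2q\ }\M_q(T,S)\longrightarrow\M_{<p}(T,S)\longrightarrow0,
\]
whose last map is compatible with composition and tensor product.
\end{lemma}
\begin{proof}
If $|z_n|=O(\rho^n)$ and $\rho<2^{p'}<2^p$, then $\sum2^{-n}z_n$ converges in operator norm, and its $\ell^{p'}$-mass is at most $\sum2^{-np'}|z_n|<\infty$. So the last map is defined and respects the two operations. Multiplication by $1-2q$ is injective on Laurent series. If $\sum2^{-n}z_n=0$, the coefficients of $(1-2q)^{-1}\sum z_nq^n$ are $\sum_{j\le n}2^{n-j}z_j=-\sum_{j>n}2^{n-j}z_j$. Their norms are $O(\rho^n)$, because $\rho<2$. This gives exactness in the middle.

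For surjectivity we can assume that $S=K$, by passing to retracts. Let $\mu$ have $\ell^{p_0}$-mass at most $c$, and choose $p_0<p_1<p$. Every continuous map $a\colon T\to\R$ has a \emph{rounding}, by which we mean a locally constant map $b\colon T\to\Z$ with $|a-b|\le|a|^{p_1}$. Indeed, $b=0$ works near a point where $|a|<1$, and a nearest integer works near any other point.

Fix $n\ge0$, and let $\nu_\ell\colon T\to\R^{K_\ell}$ be the image of $2^n\mu$. At each point of $T$, the masses $m_\ell=|\nu_\ell|^{p_0}$ satisfy the hypotheses of Lemma~\ref{lem:masses} with $k=2^{np_0}c$. Put $\theta=p_1/p_0$. We construct compatible locally constant maps $b_\ell\colon T\to\fr{K_\ell}$, starting with a rounding $b_0$ of $\nu_0$. At step $\ell$, choose a point $s$ of the two-element fibre, locally constant in $t$, with $|\nu_\ell(s)|^{p_1}\le\lambda_\ell^\theta+2^{-\ell}$. Let $b_\ell(s)$ be a rounding of $\nu_\ell(s)$. Compatibility with $b_{\ell-1}$ determines the other coefficients.

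At step $\ell$, the error $\|\nu_\ell-b_\ell\|$ increases by at most $2(\lambda_\ell^\theta+2^{-\ell})$. By Lemma~\ref{lem:masses}, it stays below $C2^{np_1}$, with $C$ independent of $n$, $\ell$ and $t$. In particular the $b_\ell$ are bounded, and they define $b^{(n)}\in\Z[K](T)$.

Put $z_0=b^{(0)}$ and $z_n=b^{(n)}-2b^{(n-1)}$. Then $|z_n|=O(2^{np_1})$. The partial sums of $\sum2^{-n}z_n$ are the $2^{-n}b^{(n)}$, which converge to $\mu$ because $p_1<1$.
\end{proof}

\begin{proposition}\label{prop:liquid}
The theory $\M_{<p}$ is analytic.
\end{proposition}
\begin{proof}
Let $u'\colon\HH\to\M_{<p}$ be the functor of this theory, and keep the notation $M$ and $\widehat Q$. By Lemma~\ref{lem:real}, we have $\mathbf Lu'_!M=\widehat Q/(1-2q)$. By the same lemma, $\mathbf Lu'_!M_{<p}(K)$ is the cone of $1-2\tau$ on this complex. There $2$ is invertible and $1-2\tau=-2(\tau-q)$.

Since $1-2q$ is injective on $\widehat Q$, the cone is therefore quasi-isomorphic to the Koszul complex of the commuting operators $1-2q$ and $\tau-q$ on $\widehat Q$. Taking the operators in the other order and using Proposition~\ref{prop:laurent}, we obtain the cone of $1-2q$ on $M$, which is $M_{<p}(K)$. In degree $0$ this identification is induced by the augmentation, so it is the counit.
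\end{proof}

\section{Condensed mathematics}\label{sec:condensed}

The inclusion of $\Light$ in profinite sets preserves finite limits and sends stratified covers to coherent covers. So restriction from condensed sets to sheaves on $\Light$ has a left adjoint $a$ that preserves finite limits.\footnote{We use condensed sets in the sense of \cite{condensed}. The functor $a$ is first defined with values in $\kappa$-condensed sets, for an uncountable strong limit cardinal $\kappa$.} On abelian sheaves, $a$ is exact and sends free objects to free objects.

For a compact metrizable space $X$, the condensed set $aX$ is the usual one. Indeed, the map $S\to X$ of Proposition~\ref{prop:spaces} is an epimorphism in both settings, and $S\times_XS$ lies in $\Light$. The same then holds for every metrizable space, since in both settings it is the filtered union of its compact subsets.

We use three results from \cite{condensed}.
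\begin{itemize}
\item The condensed cohomology $H^i(X,\Z)$ of a compact Hausdorff space is its sheaf cohomology, and hence its \v Cech cohomology (Theorem~3.2).
\item For such a space, $H^i(X,\R)=0$ for $i>0$ (Theorem~3.3).
\item For profinite $S$, the derived solidification of $\Z[S]$ is the projective solid group $\Z[S]^\sol=\iHom(C(S,\Z),\Z)$, and the derived category of solid groups embeds fully faithfully in that of condensed groups (Theorem~5.8).
\end{itemize}

\begin{proposition}\label{prop:comparison}
Let $N$ be a solid abelian group or a second countable locally compact abelian group. For every $A$ in $\A$ and every $i$, the group $\Ext^i_\A(A,N)$ is the condensed group $\Ext^i(aA,N)$.
\end{proposition}
\begin{proof}
We first check that $N$ has no higher condensed cohomology on a profinite set $S$. The results just quoted give this for solid groups, in particular for discrete groups, and for $\R$. It follows for products of copies of $\R/\Z$. A compact abelian group is the kernel of a surjection between two such products, dual to a free resolution of its character group. This surjection remains surjective on $S$-points, because $C(S,\R/\Z)=C(S,\R)/C(S,\Z)$ is divisible. Finally, a locally compact abelian group is the product of some $\R^n$ with an extension of a discrete group by a compact one.

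Now resolve $A$ by a complex $P$ of sums of sheaves $\Z[S]$. Then $aP$ is a resolution of $aA$ by objects that are acyclic for $\Hom(-,N)$, and $\Hom(aP,N)=\Hom_\A(P,N)$.
\end{proof}

\begin{proposition}\label{prop:solid}
The theory $\M_\sol$ is analytic.
\end{proposition}
\begin{proof}
The sheaf $M_\sol(K)$ is represented by the metrizable group $\Z^{\N}$, so $aM_\sol(K)=\Z[K]^\sol$. Let $P$ be a resolution of $M_\sol(K)$ by sums of sheaves $\Z[S]$. Then $aP$ resolves the solid group $\Z[K]^\sol$. Its termwise solidification computes the derived solidification, so it is a projective resolution of $\Z[K]^\sol$ in solid groups. As $\Z[K]^\sol$ is projective, this resolution is split. Its restriction to $\Light$ is $u_!P\to M_\sol(K)$, which is therefore a resolution.
\end{proof}

We can now prove the theorems of the introduction.

\begin{theorem}\label{thm:unique}
Consider the following conditions on a finitary subcanonical topology $\T$ on $\Light$:
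\begin{enumerate}[label=\arabic*\textup{)}]
\item products of abelian $\T$-sheaves are exact;
\item $\Z_\T[S]$ is represented by a topological space for every $S$ in $\Light$.
\end{enumerate}
The stratified topology is the finest such topology satisfying \textup{1)} and the coarsest satisfying \textup{2)}. In particular, it is the only one satisfying both.
\end{theorem}
\begin{proof}
The stratified topology satisfies both conditions, by Propositions~\ref{prop:objectwise} and~\ref{prop:free}. It is the finest one satisfying 1), by Proposition~\ref{prop:finest}.

Suppose that $\T$ satisfies 2). Then $\Z_\T[S]$ and $\Z[S]$ are both coherent sheaves. By Lemma~\ref{lem:general} a), both corepresent evaluation at $S$ on coherent abelian sheaves, so they are naturally isomorphic. For a stratified cover $(W_i\to S)_i$, the map $\bigoplus_i\Z[W_i]\to\Z[S]$ is an epimorphism in $\A$ onto a projective object. It is therefore split, and so it is an epimorphism of $\T$-sheaves. By Lemma~\ref{lem:general} b), the family is a $\T$-cover.
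\end{proof}

\begin{theorem}\label{thm:abelian}
\leavevmode
\begin{enumerate}
\item All limits and colimits in $\A$ are objectwise. For $S,S'$ in $\Light$, the sheaf $\Z[S]$ is compact, projective and internally projective, and $\Z[S]\otimes\Z[S']=\Z[S\times S']$. The sheaf $\Z[K]$ is a generator.
\item For a compact metrizable space $X$, the cohomology $H^i(X,\Z)$ for the stratified topology is \v Cech cohomology. For second countable locally compact abelian groups $A$ and $B$, the groups $\Ext^i_\A(A,B)$ agree with the condensed ones.
\end{enumerate}
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:free}, we have $\Hom(\Z[S],F)=F(S)$ and $\Z[S]\otimes\Z[S']=\Z[S\times S']$, and so $\iHom(\Z[S],F)=F(S\times-)$. Both functors of $F$ preserve all limits and colimits, by Proposition~\ref{prop:objectwise}. Every $\Z[S]$ is a retract of $\Z[K]$. This proves a). For b), apply Proposition~\ref{prop:comparison} to the free abelian sheaf on $X$ with $N=\Z$, and to $A$ with $N=B$.
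\end{proof}

In particular, $\A$ is the category of right modules over the ring $\operatorname{End}(\Z[K])$, and it satisfies the axioms AB3--AB6, AB3* and AB4*.

\begin{theorem}\label{thm:analytic}
The conclusions of Lemma~\ref{lem:analytic} hold for $\M_\sol$, and for $\M_{<p}$ whenever $0<p\le1$. The category $\Mod(\M_\sol)$ is equivalent to that of light solid abelian groups. The restriction to $\Light$ of every $p$-liquid vector space is an $\M_{<p}$-module.
\end{theorem}
\begin{proof}
The first assertion follows from Propositions~\ref{prop:solid} and~\ref{prop:liquid}. The group $C(K,\Z)$ is free of countable rank. So evaluation at $K$ identifies $\Mod(\M_\sol)$ with the left modules over the ring of column-finite integer matrices, and these are the light solid groups \cite[Theorem~7.9]{lestum}. If $V$ is $p$-liquid, then $V(S)$ is the group of maps to $V$ from the condensed space of measures $M_{<p}(S)$ \cite[Theorem~6.5]{analytic}, and this is an additive presheaf on $\M_{<p}$.
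\end{proof}

\begin{remark}
Theorem~\ref{thm:analytic} gives $\Ext^i_\A(M_{<p}(S),V)=0$ for all $i>0$, all $S$ in $\Light$ and \emph{all} $\M_{<p}$-modules $V$. The corresponding statement for liquid vector spaces in the coherent topology is false. Indeed, a splitting of $M_{<p}(W)\to M_{<p}(S)$ for a surjection $W\to S$ would give an averaging operator $C(W,\R)\to C(S,\R)$, and some surjections in $\Light$ admit none \cite{ditor}.
\end{remark}

\end{document}
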